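# Exact Approximation Thresholds for Optimizing Inter-Cluster Cooperation in Multitask Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multitask diffusion strategy of Wang, Tay and Hu, whose inter-cluster weights minimize a proxy for the steady-state mean-square deviation (MSD). We ask how close these weights are to the best ones, and how close any polynomial-time method can come. For the MSD of the worst node, the answer is exact and depends only on the mean-square contraction factor $\gamma$ of the individual filters. A min-max version of the proxy is within a factor $\kappa=\big(\frac{1+\gamma}{1-\gamma}\big)^2$ of optimal on every network, and any smaller factor is NP-hard to achieve. When clusters are single nodes or reach consensus in one step, the proxy can still lose the factor $\kappa$. A greedy time-varying rule then achieves $\rho=\big(1+\gamma/\sqrt{1-\gamma^2}\big)^2$, and again any smaller factor is NP-hard. For single-node clusters, an adaptive rule attains $\rho$ in time average without knowing the parameter or noise statistics. The network-average MSD is NP-hard to approximate within $N^{1-\delta}$ on $N$ nodes.

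## I. Introduction

Diffusion strategies let a network estimate parameters from streaming data through local exchanges. When clusters of nodes have different but related parameters, cooperation between clusters reduces noise and introduces bias. Its benefit therefore depends on how the cooperation weights are chosen.

For single-task networks, weights that are optimal to first order in the step-size are known [3]. For multitask networks, [2] introduced inter-cluster regularization, [4] studied how its strength affects the MSD, and [5] learns the task graph from the iterates. The reference [1] proposed the multitask adapt, inter-cluster cooperation, and then combine (MAIC) strategy for random parameters. It describes direct minimization of the steady-state MSD as computationally difficult. It then drops a cross term, bounds the remainder, and obtains two quadratic programs, (P1) and (P2). Neither the difficulty nor the loss from these simplifications is quantified.

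Another approach lets each node reduce its own current error. Approximate versions of this idea underlie the adaptive combiners of [6], [7], and [8] drives the combiners by local prediction errors. Myopic weights are analyzed for static single-task averaging in [9], and [10] shows that they can be inefficient when a common state drifts. We know of no earlier bound on the loss relative to the best weights that holds on every multitask network, and of no hardness result for this problem.

Our main contributions are as follows.

- We show that a min-max form of (P1) has approximation ratio $\kappa$ for the worst-node MSD, and that (P1) and (P2) can lose this entire factor.
- We show that, for fully mixing clusters, the myopic rule has the much smaller ratio $\rho$. We also give an adaptive implementation for single-node clusters.
- We prove that $\kappa$ and $\rho$ are the exact thresholds for polynomial-time methods in their respective classes, unless P = NP. For the network-average MSD, no ratio independent of the network size is possible under the same hypothesis.

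The bound $\kappa$ comes from the usual residual estimate for a contraction. The improvement to $\rho$ is related to the Pythagorean bound for projected fixed points in [11]; optimal factors in that linear setting are studied in [12]. Here the projection is onto a convex set that moves with the iterates, and the matching lower bounds are computational.

Section II states the problem and Section III analyzes the proxy. Section IV presents the greedy rule and the thresholds. An example and the conclusion follow in Sections V and VI, and the proofs are in the appendices.

*Notation.* The Euclidean norm is $\|\cdot\|$. For a random vector, $\|x\|_2=(\mathbb E\|x\|^2)^{1/2}$. For a collection $x=(x_k)$ indexed by the nodes, $\|x\|_*=\max_k\|x_k\|_2$. We write $[n]=\{1,\dots,n\}$, and $\operatorname{avg}$ denotes a uniform average.

## II. Problem Formulation

### A. Network and Data Model

The $N$ nodes of a connected undirected graph are partitioned into clusters. Node $k$ observes
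$$d_{k,i}=u_{k,i}^Tw_k^\circ+v_{k,i},$$
where the random parameter $w_k^\circ\in\mathbb R^M$ is common to its cluster. The stacked vector $w^\circ$ has a finite second-moment matrix $\mathcal R_w$.

**Assumption 1.** The vector $w^\circ$, the regressors and the noises are mutually independent. The regressors and noises have zero mean, and their laws do not depend on $i$. The regressors have finite fourth moments and covariances $R_{u,k}\succ0$. The noises have finite variances $\sigma_{v,k}^2>0$.

**Assumption 2.** For some $\gamma\in(0,1)$, the step-sizes satisfy $\mathbb E(I-\mu_ku_{k,i}u_{k,i}^T)^2\preceq\gamma^2I$ for all $k$.

We put $s_k=\mu_k^2\sigma_{v,k}^2\operatorname{Tr}R_{u,k}$ and
$$\kappa=\Big(\frac{1+\gamma}{1-\gamma}\Big)^2,\qquad \rho=\Big(1+\frac{\gamma}{\sqrt{1-\gamma^2}}\Big)^2 .$$
For a small common step-size $\mu$, one can take $1-\gamma\sim\mu\lambda$ with $\lambda=\min_k\lambda_{\min}(R_{u,k})$. Then $\kappa\sim4/(\mu\lambda)^2$ and $\rho\sim1/(2\mu\lambda)$. At $\gamma=0.95$, we have $\kappa=1521$ and $\rho\approx16.3$.

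### B. The MAIC Strategy

Let $\mathcal N_{I,k}^+$ consist of $k$ and its neighbors in other clusters. Starting from $w_{k,0}=0$, MAIC [1] computes
$$\begin{aligned}
\psi_{k,i}&=w_{k,i-1}+\mu_ku_{k,i}(d_{k,i}-u_{k,i}^Tw_{k,i-1}),\\
\phi_{k,i}&=\sum_{\ell}g_{\ell k}\psi_{\ell,i},\qquad w_{k,i}=\sum_\ell a_{\ell k}\phi_{\ell,i}.
\end{aligned}\tag{1}$$
The columns of $A=[a_{\ell k}]$ and $G=[g_{\ell k}]$ are probability vectors. The matrix $A$ is given, and its $k$th column is supported on $k$ and its neighbors in the same cluster. The matrix $G$ is to be designed, and its $k$th column is supported on $\mathcal N_{I,k}^+$.

We write $c_{\ell k}=[GA]_{\ell k}$, so that $w_{k,i}=\sum_\ell c_{\ell k}\psi_{\ell,i}$, and abbreviate (1) as $w_i=\mathcal T_i^G(w_{i-1})$. We also allow a deterministic sequence $G_1,G_2,\dots$ in place of $G$.

The clusters are *fully mixing* if all nodes of each cluster have the same column of $A$. Single-node clusters are fully mixing, and so are complete clusters with Metropolis weights.

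### C. The Design Problem

With $\widetilde w_{k,i}=w_k^\circ-w_{k,i}$, the worst-node MSD and the network MSD are
$$\xi_i=\max_k\mathbb E\|\widetilde w_{k,i}\|^2,\qquad \zeta_i=\operatorname{avg}_k\mathbb E\|\widetilde w_{k,i}\|^2 .$$
For fixed $G$ they converge to limits $\xi(G)$ and $\zeta(G)$ (Lemma 1). Let $\xi^\star$ and $\zeta^\star$ be the infima of these limits over $G$.

For computational statements, $\gamma$ is a fixed rational number. The input consists of the clustered graph, $A$, the step-sizes, $\mathcal R_w$, the noise variances, and the second and fourth moments of the regressors, all rational.

An *efficient rule* is a deterministic algorithm that generates $G_1,G_2,\dots$, producing the first $i$ matrices in time polynomial in $i$ and the input length. It has *ratio* $\alpha$ if $\xi_i\le\alpha\xi^\star$ for all $i\ge i_0$, where $i_0$ is a polynomial in the input length. Ratios for $\zeta$ are defined in the same way.

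## III. Performance Analysis of the Proxy

If every node starts from its true parameter, the MSD of node $k$ after one step is
$$p_k(G)=\mathbb E\Big\|w_k^\circ-\sum_\ell c_{\ell k}w_\ell^\circ\Big\|^2+\sum_\ell c_{\ell k}^2s_\ell .$$
Problem (P1) of [1] minimizes $\sum_kp_k(G)$. Problem (P2) does the same with $A$ replaced by the identity.

The function $p_k$ is convex and depends only on the columns of $G$ that belong to the cluster of $k$. Each cluster $C$ can therefore separately solve
$$\text{(P3)}\qquad \text{minimize }\ \max_{k\in C}p_k(G).$$
For fully mixing clusters, (P3) has the same solutions as (P1). For single-node clusters, all three problems coincide.

**Theorem 1 (Accuracy of the proxy).** *Under Assumptions 1 and 2, every solution $G$ of (P3) satisfies $\xi(G)\le\kappa\,\xi^\star$. For every $\gamma$, there are networks of single-node clusters on which the common solution of (P1), (P2) and (P3) has $\xi(G)/\xi^\star$ arbitrarily close to $\kappa$.*

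*Proof:* See Appendix A for the bound and Appendix C for its sharpness.

## IV. Optimizing the Cooperation Weights

### A. Greedy Weights

The proxy treats the previous estimates as exact, so it overlooks errors that accumulate. The *greedy rule* uses the actual errors instead. At time $i$, given $G_1,\dots,G_{i-1}$, each fully mixing cluster chooses its columns of $G_i$ to minimize its common value of $\mathbb E\|\widetilde w_{k,i}\|^2$.

For a single node, this is a quadratic program of the same size as (P2), with matrix
$$\big[\mathbb E(w_k^\circ-\psi_{\ell,i})^T(w_k^\circ-\psi_{m,i})\big]_{\ell,m\in\mathcal N_{I,k}^+}.$$
The entries can be computed offline from the linear recursion for the second moments of $(w^\circ,w_i)$.

**Theorem 2 (Greedy weights).** *Suppose that Assumptions 1 and 2 hold and the clusters are fully mixing. Let $\xi_i'$ be the worst-node MSD of any deterministic weight sequence. Then the greedy rule satisfies, for all $i\ge1$,*
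$$\sqrt{\xi_i}\le\sqrt{\xi_i'}+\Big(\sum_{j=1}^{i-1}\gamma^{2j}\xi_{i-j}'\Big)^{1/2}.\tag{2}$$
*In particular, $\limsup_i\xi_i\le\rho\,\xi^\star$.*

*Proof:* See Appendix A.

### B. Adaptive Implementation

For single-node clusters, the statistics of the parameters and the noise are not needed. Let $\Psi_{k,i}$ have columns $\psi_{\ell,i}$, $\ell\in\mathcal N_{I,k}^+$, and let $\Pi$ be the Euclidean projection onto the probability simplex. Starting from any probability vector $q_{k,1}$, node $k$ sets $w_{k,i}=\Psi_{k,i}q_{k,i}$. When the next sample arrives, it computes
$$\begin{aligned}
h_{k,i}&=\Psi_{k,i}^TR_{u,k}^{-1}u_{k,i+1}(d_{k,i+1}-u_{k,i+1}^Tw_{k,i}),\\
\tau_{k,i}&=\Big(1+\sum_{j\le i}\|h_{k,j}\|^2\Big)^{-1/2},\qquad
q_{k,i+1}=\Pi(q_{k,i}+\tau_{k,i}h_{k,i}).
\end{aligned}\tag{3}$$
This is online gradient descent [13] with an AdaGrad-type step [14]. The only statistic it uses is the node's own $R_{u,k}$.

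**Theorem 3 (Adaptive weights).** *Suppose that Assumptions 1 and 2 hold, the clusters are single nodes, the parameters and noises are bounded, and $\mu_k\|u_{k,i}\|^2\le2$. Then (3) gives, at every node,*
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\|\widetilde w_{k,i}\|^2\le\rho\,\xi^\star .$$

*Proof:* See Appendix B.

Applied conditionally on $w^\circ$, the theorem compares (3) with the best weights for the realized parameters.

### C. Limits of Efficient Optimization

**Theorem 4 (Exact thresholds).** *Fix a rational $\gamma\in(0,1)$, and consider the networks satisfying Assumptions 1 and 2.*

*(i) For every $\alpha>\kappa$, there is an efficient rule with ratio $\alpha$, and it uses fixed weights. For $\alpha<\kappa$, no efficient rule has ratio $\alpha$ unless P = NP, even if $A$ is symmetric and doubly stochastic.*

*(ii) For fully mixing clusters and every $\alpha>\rho$, there is an efficient rule with ratio $\alpha$. For $\alpha<\rho$, no efficient rule has ratio $\alpha$ unless P = NP, even if all clusters are single nodes.*

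*Both lower bounds hold with $M=1$, bounded zero-mean parameters, and the same step-size, regressor law and noise variance at all nodes.*

*Proof:* See Appendix A for the rules, and Appendices C–E for the lower bounds.

Thus no efficient centralized design improves on the worst-case guarantee obtained when each fully mixing cluster minimizes its own current error. The next result explains our use of the worst-node criterion.

**Theorem 5 (Network MSD).** *Fix a rational $\gamma\in(0,1)$ and $\delta>0$. Unless P = NP, no efficient rule has ratio $N^{1-\delta}$ for $\zeta$, even with single-node clusters.*

*Proof:* See Appendix F.

The exponent is optimal, since (P3) gives $\zeta(G)\le\kappa\xi^\star\le\kappa N\zeta^\star$.

## V. An Illustrative Example

Errors can accumulate on simple networks too. Take a ring of $N$ single-node clusters with $M=1$, regressors $\pm1$, step-size $\mu=1-\gamma$, and $s=\mu^2\sigma_v^2$. Let $w_k^\circ=\theta_k^T\chi$, where $\chi$ consists of two independent random signs and
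$$\theta_k=\frac{\sqrt{2s}}{\lambda_N}\Big(\cos\frac{2\pi k}N,\ \sin\frac{2\pi k}N\Big)^T,\qquad \lambda_N=2-2\cos\frac{2\pi}N .$$
By strict convexity and symmetry, (P2) gives both neighbors the same weight $g$. Then $p_k=s(8g^2-4g+1)$, so $g=1/4$ and $p_k=s/2$. The approximate MSD of [1], which omits the cross term, is at most $p_k/(1-\gamma^2)$. It therefore predicts a gain of at least 3 dB over the non-cooperative MSD
$$\frac{s}{1-\gamma^2}=\frac{\mu\sigma_v^2}{2-\mu}.$$

Solving recursion (7) of Appendix C shows that the true MSD of every node is at least
$$\frac{s}{8(\mu+\gamma\lambda_N/4)^2}\ \longrightarrow\ \frac{\sigma_v^2}{8}\qquad(N\to\infty).$$
For $\mu=0.01$ and $N=100$, this is a loss of more than 13 dB.

The greedy rule incurs no loss here. Since it may choose $g_{kk}=1$, it satisfies $\mathbb E\widetilde w_{k,i}^2\le\gamma^2\mathbb E\widetilde w_{k,i-1}^2+s$. The non-cooperative filter satisfies this with equality.

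## VI. Conclusion

We have determined how well the inter-cluster weights of MAIC can be optimized in polynomial time. The worst-node threshold is $\kappa$ in general and $\rho$ for fully mixing clusters, and each is attained by convex programs that separate over clusters. These are worst-case statements, and the degrees of the polynomials in our reductions depend on $\gamma$ and $\alpha$. The ratio $\rho$ is attained with time-varying weights. Whether a single fixed matrix with that ratio can be found efficiently remains open.

## Appendix A: Upper Bounds in Theorems 1, 2 and 4

**Lemma 1.** *If $x,x'$ are square integrable and jointly independent of the regressors at time $i$, then*
$$\|\mathcal T_i^G(x)-\mathcal T_i^G(x')\|_*\le\gamma\|x-x'\|_*.\tag{4}$$
*For fixed $G$, the MSD of every node converges, and*
$$\sqrt{\xi_i}\le\sqrt{\xi(G)}+\gamma^i\big(\|w^\circ\|_*+\sqrt{\xi(G)}\big).$$

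*Proof:* Block $k$ of the difference in (4) is $\sum_\ell c_{\ell k}(I-\mu_\ell u_{\ell,i}u_{\ell,i}^T)(x_\ell-x_\ell')$. The triangle inequality and Assumption 2 give (4).

Extend the data to negative times. By (4), the runs started from zero at time $-n$ form a Cauchy sequence as $n\to\infty$. Their limit $\bar w_i$ solves (1), and the law of $(w^\circ,\bar w_i)$ does not depend on $i$. Both remaining claims follow from $\|w_i-\bar w_i\|_*\le\gamma^i\|\bar w_0\|_*$. ∎

*Bound in Theorem 1.* By (4), $\|\bar w_i-\mathcal T_i^G(w^\circ)\|_*\le\gamma\sqrt{\xi(G)}$. Hence, for every $G$,
$$(1-\gamma)^2\xi(G)\le\max_kp_k(G)\le(1+\gamma)^2\xi(G).$$
A solution of (P3) minimizes the middle term, which proves the bound. ∎

**Lemma 2.** *In a real Hilbert space, let $y=x'+z$ and $\langle x,x-y\rangle\le\epsilon^2$ with $\epsilon\ge0$. Then*
$$\|x\|\le\|x'\|+\|z\|+\epsilon,\qquad \|x-x'\|\le\sqrt{\|x'\|^2+\|z\|^2}+\epsilon .$$

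*Proof:* The hypothesis gives $\|x-y/2\|\le\|y\|/2+\epsilon$, which implies the first inequality. It also gives
$$\|x-x'\|\le\tfrac12\|z+x'\|+\tfrac12\|z-x'\|+\epsilon.$$
The second inequality follows from Cauchy–Schwarz and the parallelogram law. ∎

*Proof of Theorem 2.* Let $w_i'$ be generated by the competing weights $G_i'$, and let $D_i=\|w_i-w_i'\|_*$. Fix $k$. As $G_i$ varies, the possible errors of node $k$ at time $i$ form a compact convex set in $L^2$. The greedy error $x=\widetilde w_{k,i}$ is its point of smallest norm.

This set contains $y=w_k^\circ-[\mathcal T_i^{G_i'}(w_{i-1})]_k$, so $\langle x,x-y\rangle\le0$. With $x'=w_k^\circ-w_{k,i}'$, inequality (4) gives $\|y-x'\|_2\le\gamma D_{i-1}$. Lemma 2 now yields
$$\sqrt{\xi_i}\le\sqrt{\xi_i'}+\gamma D_{i-1},\qquad D_i\le\sqrt{\xi_i'+\gamma^2D_{i-1}^2}.\tag{5}$$
Iterating from $D_0=0$ proves (2). ∎

*The rules in Theorem 4.* Both (P3) and the greedy programs minimize a maximum of convex quadratics over a product of simplices. They can be solved to additive accuracy $\epsilon^2$ in time polynomial in their length and $\log(1/\epsilon)$ [15].

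By (4), the second moments are bounded uniformly in time by an exponential in the input length. We may therefore round all weights to one grid with polynomially many bits. The length of the exact second moments then grows linearly in $i$.

An $\epsilon^2$-optimal point of a minimum-norm problem over a convex set is within $\epsilon$ of the minimizer. This adds $\epsilon$ to each right side in (5), and at most $\epsilon/(1-\gamma)$ to (2).

Finally, the fresh noise alone gives $\xi^\star\ge\min_ks_k/N$. Polynomially many bits and steps thus make the numerical errors, and the transient in Lemma 1, smaller than any fixed fraction of $\sqrt{\xi^\star}$. ∎

## Appendix B: Proof of Theorem 3

Fix a matrix $G'$ with columns $q_k'$ and iterates $w_i'$. Omitting the node index, nonexpansiveness of $\Pi$ gives
$$h_i^T(q'-q_i)\le\frac{\|q_i-q'\|^2-\|q_{i+1}-q'\|^2}{2\tau_i}+\frac{\tau_i}2\|h_i\|^2 .$$
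The simplex has squared diameter at most 2, the $\tau_i$ are nonincreasing, and $\sum_{i\le n}\tau_i\|h_i\|^2\le2/\tau_n$. Hence $\sum_{i\le n}h_i^T(q'-q_i)\le2/\tau_n$.

Given $w^\circ$ and the data up to time $i$, the mean of $h_{k,i}$ is $\Psi_{k,i}^T\widetilde w_{k,i}$. Put $x_i=\widetilde w_{k,i}$ and $y_i=w_k^\circ-\Psi_{k,i}q_k'$. In the inner product $\langle x,y\rangle_n=\frac1n\sum_{i=1}^n\mathbb Ex_i^Ty_i$, we obtain
$$\langle x,x-y\rangle_n\le\epsilon_n^2:=\frac2n\max_k\mathbb E\tau_{k,n}^{-1}.$$

Let $B=\max_k\|w_k^\circ-w_k'\|_n$ and $D=\max_k\|w_k-w_k'\|_n$, and put $x_i'=w_k^\circ-w_{k,i}'$. Since $G'$ is deterministic and $w_0=w_0'$, the argument for (4) gives $\|y-x'\|_n\le\gamma D$. By Lemma 2, $D\le\sqrt{B^2+\gamma^2D^2}+\epsilon_n$. The square root is $\gamma$-Lipschitz in $D$, so
$$D\le \frac{B}{\sqrt{1-\gamma^2}}+\frac{\epsilon_n}{1-\gamma}.$$
The first inequality of Lemma 2 then gives
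$$\|\widetilde w_k\|_n\le\sqrt\rho\,B+\frac{\epsilon_n}{1-\gamma}.\tag{6}$$

Since $B^2\to\xi(G')$, it remains to show that $\epsilon_n\to0$. Below, $c$ denotes constants independent of $n$. Let $X_i=1+\max_k\|w_{k,i}\|$ and $Z=\sum_{i=0}^nX_i^2$. Boundedness and $\|I-\mu_ku_{k,i}u_{k,i}^T\|\le1$ imply
$$X_i\le X_{i-1}+c,\qquad \|h_{k,i}\|\le cX_{i-1}^2.$$
A sequence that starts at 1 and has bounded upward increments spends at least a constant times $H$ steps above $H/2$ before reaching $H$. Thus $\max_{i\le n}X_i^3\le cZ$, and $\tau_{k,n}^{-2}\le cZ^{5/3}$.

Jensen's inequality gives $n\epsilon_n^2\le c(\mathbb EZ)^{5/6}$, while (6) gives $\mathbb EZ\le cn(1+\epsilon_n^2)$. As $\mathbb EZ$ is finite, it follows that $\mathbb EZ=O(n)$ and $\epsilon_n^2=O(n^{-1/6})$. ∎

## Appendix C: A Scalar Model and Sharpness in Theorem 1

All our constructions use $M=1$, regressors $\pm1$ and $\mu=1-\gamma$. We take $w_k^\circ=\theta_k^T\chi$, where $\chi$ is a vector of independent random signs. Then
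$$w_{k,i}-w_k^\circ=b_{k,i}^T\chi+n_{k,i},$$
where $n_{k,i}=\sum_\ell c_{\ell k}(\gamma n_{\ell,i-1}+\mu u_{\ell,i}v_{\ell,i})$ is centered and independent of $\chi$, and
$$b_{k,i}=\sum_\ell c_{\ell k}m_{\ell,i-1}-\theta_k,\qquad m_{\ell,i}=\theta_\ell+\gamma b_{\ell,i}.\tag{7}$$
The weights here are those of time $i$. We call $b$ the *bias* and $m$ the *message*. The MSD is $\|b_{k,i}\|^2+\mathbb En_{k,i}^2$. When all $s_k$ equal $s$, two facts follow directly.

**(F1)** Suppose that fixed weights have all $c_{\ell k}\le1/J$, and that the steady-state biases have norm at most 1. Then $\xi^\star\le1+s/(J(1-\gamma^2))$.

**(F2)** If $\xi_{i-1},\xi_i\le K^2$, then the biases at both times have norm at most $K$, and the weights at time $i$ satisfy
$$c_{kk}\le K/\sqrt s,\qquad\Big\|\sum_\ell c_{\ell k}(\theta_\ell-\theta_k)\Big\|\le2K .$$

*Sharpness in Theorem 1.* Let $e,f_1,\dots,f_T$ be orthonormal, let $J$ be even, and let $0<\delta<1$. Build a tree whose root is at level $T$. Nodes at levels $t\ge1$ carry a sign $\sigma$, and the root has sign $+1$. The *offset* of a child is its $\theta$ minus that of its parent.

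- A node at level $t\ge2$ has $J$ children of sign $-\sigma$ with offsets $(1+\gamma)\sigma e\pm\Lambda f_t$. It also has $J$ children of sign $\sigma$ with offsets $(1+\gamma-\delta)\sigma e\pm\Lambda f_t$.
- A node at level 1 has $J$ children with offsets $\sigma e\pm\Lambda f_1$. Each of these lies in its own $J$-clique of nodes with equal $\theta$.

In every group of children, each choice of $\pm$ occurs $J/2$ times. Let $s$, $\Lambda$ and $J/s$ tend to infinity.

Use uniform weights within the cliques, and let each signed node average its first group of children. By (7), the biases are $0$ and $\sigma e$ respectively. Thus $\xi^\star\le1+o(1)$ by (F1).

Now consider the solution of (P2) at a node of level $t\ge2$. Comparison with uniform weights on the second group gives $p_k\le(1+\gamma-\delta)^2+o(1)$. The noise term of $p_k$ forces the self-weight to be $o(1)$. The $f_{t+1}$ coordinate does the same for the weight on the parent, if there is one. The $e$ coordinate then forces the total weight on the first group to be $o(1)$.

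By the upper bound in Theorem 1, all steady-state biases have norm at most $\sqrt\kappa+o(1)$. Let $\beta_t$ be the minimum of $e^Tb_k$ over the positive nodes at level $t$. Then (7) gives
$$\beta_t\ge1+\gamma-\delta+\gamma\beta_{t-1}-o(1).$$
Taking $T$ large and $\delta$ small brings $\beta_T$ arbitrarily close to $\sqrt\kappa$. ∎

*Plan of the reductions.* Given $\alpha$ below the claimed threshold, choose a rational $K$ and $\delta>0$ such that $\alpha(1+\delta)\le K^2$ and $K^2$ is still below the threshold. From an instance of an NP-hard problem, we build in polynomial time a connected network with the following properties, for a constant $T$.

- For a yes-instance, $\xi^\star\le1+\delta$.
- For a no-instance, no weight sequence has $\xi_i\le K^2$ throughout any window $i_0\le i\le i_0+T+1$.

Running an efficient rule of ratio $\alpha$, and evaluating $\xi_i$ exactly, would then decide the instance.

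## Appendix D: Lower Bound in Theorem 4(ii)

It is NP-hard to decide whether a 3-uniform hypergraph on $[n]$ has a 2-coloring with no monochromatic edge [16]. A *clause* is a pair $(F,\sigma)$, where $F$ is an edge and $\sigma=\pm1$. A proper coloring $x\in\{\pm1\}^n$ has, for each clause, some $j\in F$ with $x_j=\sigma$. If no proper coloring exists, coloring by the test $x_j>0$ shows that
$$\text{every }x\in\mathbb R^n\text{ has a clause with }\sigma x_j\le0\text{ for all }j\in F.\tag{8}$$

**Construction.** We define networks $S_t$ of single-node clusters, each with a list of *ports* $(U,y,z)$. Here $U$ is a set of nodes, $y$ is a target and $z$ is a test vector. Shifting a copy translates its vectors $\theta_k$ and $y$, and leaves $z$ unchanged.

The network $S_0$ is a $J$-clique with $\theta=0$, where $J\ge2$. Its only port consists of one node, with $y=z=0$.

Suppose that $S_t$ has $Q$ ports. In fresh coordinates, take mutually orthogonal rational vectors $f_p$, $p\in[JQ(Q+1)^2]$, of norm 1, and $e_q$, $q\in[Q+1]$, of norm $\sqrt2$. For each $(p,q)$, the network $S_{t+1}$ contains a copy of $S_t$ shifted by $\Lambda f_p+e_q$.

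For each port $(U,y,z)$ of $S_t$, each set $P$ of $J$ indices $p$, and each pair $q<q'$, add a *group* of $n$ nodes indexed by $[n]$. Join each of them to $U$ in all the copies $P\times\{q,q'\}$. Their common parameter is
$$\theta=y+\Lambda\operatorname{avg}_{p\in P}f_p+\tfrac12(e_q+e_{q'}).$$
Let $h=(e_q-e_{q'})/2$, a unit vector orthogonal to $z$. For each clause $(F,\sigma)$, the group supplies a port of $S_{t+1}$:
$$\big(\text{its nodes indexed by }F,\quad \theta+\gamma\sigma h,\quad \gamma(z-\sigma h)\big).$$
All test vectors of $S_t$ have the same norm $r_t$, where $r_0=0$ and $r_{t+1}^2=\gamma^2(r_t^2+1)$. Thus $r_t$ increases to $r=\sqrt\rho-1$. Choose $T\ge1$ and a rational $0<\lambda\le1/r_T$ with $(1+\lambda)r_T>K$.

To finish, take $JQ$ copies of $S_T$, where $Q$ is now its number of ports, shifted by $\Lambda f_p$ with fresh orthonormal $f_p$. For each port $(U,y,z)$ and each $J$-set $P$ of copies, add a *final node* joined to $U$ in those copies. Its parameter is $y+\Lambda\operatorname{avg}_{p\in P}f_p-\lambda z$.

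**Yes-instances.** Let $x$ be a proper coloring, and use uniform weights in the cliques. We show inductively that every port contains a node whose steady-state message equals its target. This is clear for $S_0$.

Node $j$ of a group gives weight $1/J$ to such a node in each copy of $P\times\{q\}$ if $x_j=1$, and of $P\times\{q'\}$ otherwise. Its bias is $x_jh$ and its message is $\theta+\gamma x_jh$. Since $x$ is proper, this proves the inductive step. A final node averages in the same way and has bias $\lambda z$, of norm at most 1. Hence (F1) applies.

**No-instances.** Suppose that $\xi_i\le K^2$ throughout the window. A group node has *lower* neighbors in the preceding level and *upper* neighbors in the next. Consider the vector $f_p$ of the next level that shifts its copy. Along $f_p$, the node agrees with its lower neighbors and exceeds each upper neighbor by $\Lambda(1-1/J)\ge\Lambda/2$. By (F2), its total weight outside its lower neighbors is at most
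$$\eta=K/\sqrt s+4K/\Lambda .$$
The same bound holds for final nodes.

Across any edge, the parameter difference has norm at most 2 in the span of the vectors $e_q$ of all levels. This span contains every test vector $z$. So $z^T(m_\ell-\theta_k)\ge-r(K+2)$ whenever $\ell$ equals or is adjacent to $k$. Put $\epsilon=\eta r(r+K+3)$.

We claim that at time $i_0+t$, every copy of $S_t$ has a *bad* port, meaning that
$$z^T(m_\ell-y)\ge r_t^2-t\epsilon\quad\text{for all }\ell\in U.\tag{9}$$
This is trivial for $t=0$. Assume it for $t$, and consider a copy of $S_{t+1}$. For each $p$, two copies $(p,q)$ and $(p,q')$ have the same bad port. By the pigeonhole principle, the same port and pair occur for $J$ values of $p$.

Every lower neighbor of the corresponding group satisfies (9), and the new shifts are orthogonal to $z$. By (7), every node $k$ of this group satisfies, at the next time,
$$z^Tb_k\ge r_t^2-(t+1)\epsilon .$$
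Apply (8) to the $n$ numbers $h^Tb_k$. For the nodes of the resulting clause, the left side of (9) for the new port is
$$\gamma^2(z-\sigma h)^T(b_k-\sigma h)=\gamma^2(z^Tb_k-\sigma h^Tb_k+1)\ge r_{t+1}^2-(t+1)\epsilon .$$
This proves the claim.

Some $J$ copies of $S_T$ share a bad port. At time $i_0+T+1$, the corresponding final node has $z^Tb\ge(1+\lambda)r_T^2-(T+1)\epsilon$. For large constants $s$ and $\Lambda$, this gives $\|b\|>K$, a contradiction.

Finally, choose $J\ge s/(\delta(1-\gamma^2))$. Both $T$ and $J$ are independent of the hypergraph, so the construction has polynomial size. ∎

## Appendix E: Lower Bound in Theorem 4(i)

A Label Cover instance is a bipartite graph whose left vertices have equal degree, together with a map $\pi_{xx'}:\Sigma\to\Sigma$ on each edge. A labeling satisfies an edge if this map sends the left label to the right label. For every $\eta>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\eta$ can [17], [18]. We take $\eta<1$ rational.

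Let $X$ be the set of left vertices, $\nu$ the total number of vertices, and $V$ the set of all vertex–label pairs. For $y\in\mathbb R_+^V$, consider the following equations, written together as $Hy=h$:

- the entries at each vertex sum to 1;
- for every edge and label $\sigma'$, $\ y_{x',\sigma'}=\sum_{\sigma:\pi_{xx'}(\sigma)=\sigma'}y_{x,\sigma}$.

The indicator of a satisfying labeling solves them. In a no-instance, every $y\ge0$ that solves each equation to within $\eta$ satisfies
$$\operatorname{avg}_{x\in X}\max_\sigma y_{x,\sigma}\le3\eta.\tag{10}$$
To see this, give each left vertex a maximizing label, and draw each right label with probability proportional to $y$. An edge at $x$ is satisfied with probability at least $(\max_\sigma y_{x,\sigma}-\eta)/(1+\eta)$. Averaging over the edges gives (10).

**Construction.** Fix a unit coordinate vector $e$, common to all levels. Each network $S_t$ has a node set $U_x$ for every $x\in X$. The network $S_0$ is one complete cluster of $J$ nodes with uniform $A$ and $\theta=0$. Each of its sets $U_x$ is a single node.

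The network $S_{t+1}$ has a new complete *top cluster* with parameter $\gamma e$. Its nodes are $k=(\varsigma,j,x)\in\{\pm1\}\times V\times X$, and its combination step is
$$w_k=\frac\eta2\phi_k+\frac{1-\eta}2\operatorname{avg}_{\bar x}\phi_{(\varsigma,j,\bar x)}+\frac12\operatorname{avg}_{\bar j,\bar x}\phi_{(-\varsigma,\bar j,\bar x)}.\tag{11}$$
This matrix is symmetric and doubly stochastic, with eigenvalues in $\{1,\frac12,\frac\eta2,0\}$. Its kernel is spanned by the sign vector $(\varsigma_k)$.

In fresh coordinates, take orthonormal vectors $f_{j',p}$ for $(j',p)\in V\times[J]$. In further fresh coordinates, put $\omega_{j'}=\nu H_{j'}-h$, where $H_{j'}$ is a column of $H$. For each $(\varsigma,j,j',p)$, include a copy of $S_t$ shifted by
$$\Lambda(\varsigma f_{j',p}+\omega_{j'})+\big(1+\gamma-4\nu\,\mathbf 1[\varsigma=1,\ j=j']\big)e .$$
Join node $(\varsigma,j,x)$ to $U_x$ in all the copies $(\varsigma,j,\cdot,\cdot)$. The sets for $S_{t+1}$ are $U_x=\{(1,(x,\sigma),x):\sigma\in\Sigma\}$. The final network is $S_T$.

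A *relative message* in a copy is a message minus the total shift of that copy.

**Yes-instances.** Let $y$ indicate a satisfying labeling. We show inductively that every $U_x$ contains a node with steady-state relative message 0. In $S_0$, use $G=I$.

Node $(\varsigma,j,x)$ gives weight $y_{j'}/(\nu J)$ to such a node in copy $(\varsigma,j,j',p)$. The $\omega$ terms sum to $\Lambda(Hy-h)=0$. The $f$ terms equal $\varsigma$ times a common vector, so (11) cancels them. The resulting biases are
$$b_{(1,j,x)}=(1-2y_j)e,\qquad b_{(-1,j,x)}=(1-2/|\Sigma|)e .$$
They have norm at most 1. The node of $U_x$ that carries the label of $x$ has relative message $\gamma e-\gamma e=0$. This completes the induction, and (F1) applies.

**No-instances.** Suppose that $\xi_i\le K^2$ throughout the window. Below, $o(1)$ denotes a quantity bounded in absolute value by $s^{-1/2}+J/\Lambda$ times a fixed polynomial in the Label Cover size, for fixed $K$, $\eta$ and $T$.

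Consider the top cluster of a copy of $S_{t+1}$, at a time after $i_0$ in the window. Since $a_{kk}\ge\eta/2$, (F2) gives $g_{kk}\le2K/(\eta\sqrt s)$. The cluster above, if there is one, differs from this cluster by $\Lambda$ in one $f$ coordinate of the next level. No other neighbor differs in that coordinate. Thus each node gives the cluster above weight at most $4K/(\eta\Lambda)$.

Let $q_k(j',p)$ be the total weight that $k=(\varsigma,j,x)$ gives to copy $(\varsigma,j,j',p)$. Let $\bar q$ be the average of $q_k$ over the cluster. By the preceding bounds, $\sum\bar q=1-o(1)$.

The $f_{j',p}$ coordinate of (F2) shows that matrix (11) maps $(\varsigma_kq_k(j',p))_k$ to a vector with entries at most $2K/\Lambda$ in absolute value. Its nonzero eigenvalues are at least $\eta/2$, and its kernel is spanned by the sign vector. Therefore
$$\sum_{j',p}|q_k(j',p)-\bar q(j',p)|=o(1)\quad\text{for every }k.\tag{12}$$
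Put $y_{j'}=\nu\sum_p\bar q(j',p)$. Averaging the $\omega$ coordinates of (F2) over the cluster gives $Hy=h+o(1)$. Thus (10) applies once the $o(1)$ terms are at most $\eta$.

Define
$$\beta_0=-K,\qquad \beta_{t+1}=\gamma\big(2+(1-\eta/2)\beta_t-(7+K)\eta\big).$$
We claim that at time $i_0+t$, the relative messages of every copy of $S_t$ satisfy
$$\operatorname{avg}_x\min_{\ell\in U_x}e^Tm_\ell\ge\beta_t.\tag{13}$$
This holds for $t=0$. Assume it for $t$. For $k=(\varsigma,j,x)$, let $\tau_k$ be the sum, with weights $\bar q(j',p)$, of the minima over $U_x$ in the copies $(\varsigma,j,j',p)$. Then $\tau_k\ge-K$. Because $\bar q$ does not depend on $x$, we also have $\operatorname{avg}_x\tau_{(\varsigma,j,x)}\ge\beta_t-o(1)$.

Across any edge, the $e$ coordinate of $\theta$ changes by at most $4\nu+2$. Hence (12) and the bounds on the remaining weights give, for the actual messages,
$$e^T\Big(\sum_\ell g_{\ell k}m_\ell-\theta_k\Big)\ge1-4y_j\mathbf 1[\varsigma=1]+\tau_k-o(1).$$
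Applying (11), we obtain
$$e^Tb_{(1,j,x)}\ge1-2y_j+(1-\eta/2)\beta_t-\eta K/2-o(1).$$
The relative message of this node is $\gamma e+\gamma b_{(1,j,x)}$. Take the minimum over $j=(x,\sigma)$, average over $x$, and use (10). This proves (13) for $t+1$, provided that the $o(1)$ term is at most $\eta$.

In the top cluster of $S_T$, every message has $e^Tm\le\gamma(1+K)$. On the other hand, as $T\to\infty$ and $\eta\to0$,
$$\beta_T\to\frac{2\gamma}{1-\gamma}=\gamma(1+\sqrt\kappa).$$
Since $K<\sqrt\kappa$, suitable constants $T$ and $\eta$ give a contradiction.

It remains to choose $s$, then $J\ge s/(\delta(1-\gamma^2))$, and then $\Lambda$, as sufficiently large polynomials in the instance size. The network has polynomial size because $T$ is constant. ∎

## Appendix F: Proof of Theorem 5

Use the scalar model of Appendix C with scalar $\theta_k$, and a hypergraph with $n$ vertices and $m$ edges as in Appendix D. The network has three kinds of nodes:

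- two anchors with $\theta=\pm1$;
- $n$ variable nodes with $\theta=0$, each joined to both anchors;
- for each clause $(F,\sigma)$, $L$ nodes with $\theta=\gamma\sigma$, each joined to the variables in $F$.

Thus $N=2+n+2mL$. Set $s_k=1$ at the clause nodes and $s_k=1/N$ elsewhere.

Given a proper coloring $x$, let each anchor use only itself, and let variable $j$ use only the anchor $x_j$. Let each clause node use only a variable with $x_j=\sigma$. The variables have biases $\pm1$, and all other biases vanish. No node uses the update of a clause node. Hence
$$N\zeta^\star\le n+(1-\gamma^2)^{-1}.$$

If there is no proper coloring, apply (8) to the variable biases at time $i-1$. A node $k$ of the resulting clause, with self-weight $g$ at time $i$, satisfies
$$\sigma b_{k,i}\le g\gamma|b_{k,i-1}|-(1-g)\gamma .$$
Suppose that its MSD is below $\gamma^2/16$ at both times $i-1$ and $i$. Then $g<1/4$ and $|b_{k,i-1}|<1/4$. This gives $|b_{k,i}|>\gamma/4$, a contradiction. Therefore
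$$N(\zeta_{i-1}+\zeta_i)\ge L\gamma^2/16$$
for every weight sequence and every $i\ge1$. Taking $L$ to be a sufficiently large fixed power of $n+m$ makes the gap between the two cases exceed $N^{1-\delta}$. ∎
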